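# Information and Compression Bounds for Randomized Classifiers over VC Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every binary class of VC dimension $d$ has a randomized, improper learner that is consistent on all realizable samples of size $m$ and has conditional mutual information $O(d(\log^* m)^2)$. This improves the $O(d\log m)$ bound of Steinke and Zakynthinou and comes within a squared iterated logarithm of their conjectured $O(d)$. The learner votes over classifiers drawn from layered posteriors on a data-dependent classifier space, and it satisfies a stronger leave-one-out stability bound on every sample. For distributions with countable support, we further show that it is a randomized sample compression algorithm with a distribution-dependent prior. Its expected compression set size and residual divergence are then both $O(d(\log^* m)^2)$.

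## 1 Introduction

Sample compression [Littlestone and Warmuth, 1986, Floyd and Warmuth, 1995] explains generalization by the small number of examples that a classifier retains. The PAC-Bayes approach [McAllester, 1999] explains it by the small divergence of a posterior from a prior. Laviolette and Marchand [2007] combined the two. Shah [2008] then used Occam's Hammer [Blanchard and Fleuret, 2007] to obtain guarantees for the single classifier drawn from a posterior on a data-dependent space. All of these bounds charge a classifier for what it retains about its sample. This raises a basic question: *how little can a randomized classifier retain while still fitting the data?*

For a class of VC dimension $d$, one hopes for an answer of order $d$. Deterministic compression schemes of bounded size always exist [Moran and Yehudayoff, 2016], and nearly quadratic size is attainable [Cai et al., 2026]. Their risk bounds, however, pay a further factor $\log m$ for locating the compression set among the $m$ examples. Stable schemes avoid this factor [Bousquet et al., 2020], but they cannot always have linear size [arXiv:2612.23478].

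Conditional mutual information (CMI) measures retained examples and retained bits on a common scale. Steinke and Zakynthinou [2020a], who introduced it, gave an empirical risk minimizer with CMI at most $d\ln m+2$. They conjectured that $O(d)$ is attainable with training error $O(d/m)$ on realizable samples [Steinke and Zakynthinou, 2020b]. Proper learners cannot achieve this in general [Haghifam et al., 2021]. Hanneke and Wang [2026] obtained $O(d)$ for the smaller *evaluated* CMI, which observes only the losses on the training and ghost examples. They left the question open for the classifier itself.

We construct, for every binary VC class, an improper learner that is consistent on realizable samples and has CMI $O(d(\log^*(m/d))^2)$. For every $k$ we also obtain CMI $O(k^2d)$, independently of $m$, with expected training error $O(k^2dL_k^2/m)$ on realizable samples. Here $L_k$ is the $k$-fold iterated logarithm of $m/d$, truncated below at one. The CMI bounds hold for all data, realizable or not. We do not remove the remaining factor, so the conjecture itself is not settled.

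The learner's main ingredient is a posterior that chooses the labels of the hardest examples first. It fills in the other labels layer by layer, rescaling the weight of the possible completions at each step. Section 2 gives the definitions and Section 3 the tools. Section 4 constructs the learner and bounds its instability. Section 5 derives the CMI bound and, for countably supported distributions, a compression representation with a point-wise risk bound. Section 6 concludes.

## 2 Randomized Classifiers and Their Instability

Let $\mathcal X$ be any set, and let $\mathcal H\subseteq\{-1,+1\}^{\mathcal X}$ be nonempty with VC dimension at most $d$, where $d\ge1$. A sample $S=(\mathbf z_i)_{i\in V}$ consists of at most $m$ examples $\mathbf z_i=(\mathbf x_i,y_i)$. It is *realizable* if some member of $\mathcal H$ classifies all of them correctly. We write $S^{\setminus i}$ for $S$ without its $i$th example. For a distribution $\mathcal D$ on examples, $R(h)$ denotes the true risk of $h$.

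A learner $A$ assigns to each sample a finitely supported posterior $Q_S$ and returns one classifier drawn from it. This classifier need not belong to $\mathcal H$. The learner is *consistent* if, on every realizable sample, its output makes no training error with probability one.

We use the Hellinger metric, given by $\mathrm{Hel}^2(P,Q)=\sum_h(\sqrt{P(h)}-\sqrt{Q(h)})^2$. Its square is at most twice the total variation distance $\mathrm{TV}$, and post-processing does not increase it.

**Definition 1** *The instability of a learner $A$ is*
$$\tau(A)\stackrel{\rm def}{=}\sup_S\sum_{i\in V}\mathrm{Hel}^2\big(Q_S,Q_{S^{\setminus i}}\big),$$
*where $S$ ranges over all samples of at most $m$ examples, realizable or not.*

This is a Hellinger analogue of the leave-one-out KL stability of Feldman and Steinke [2018]. For a deterministic learner, the sum is twice the number of examples whose deletion changes the output.

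A *supersample* $\tilde{\mathbf z}$ consists of $m$ pairs of examples. A uniform $\xi\in\{0,1\}^m$ selects one example from each pair, which gives a sample $\tilde{\mathbf z}_\xi$. Following Steinke and Zakynthinou [2020a], we define
$$\mathrm{CMI}(A)\stackrel{\rm def}{=}\sup_{\tilde{\mathbf z}}I\big(A(\tilde{\mathbf z}_\xi);\xi\big).$$

Finally, put $L_0=\max(1,m/d)$ and $L_j=\max(1,\ln L_{j-1})$. We take $\log^*(m/d)$ to be the least $k\ge1$ with $L_k=1$.

## 3 Counting and Composition Inequalities

We use the VC dimension only through two classical facts.

**Theorem 2** *[Sauer, 1972, Haussler et al., 1994] Let $\mathcal U\subseteq\{0,1\}^V$ be nonempty with VC dimension at most $d$. Then $\ln|\mathcal U|\le d\,(1+\ln(1+|V|/d))$. Moreover, at most $d|\mathcal U|$ unordered pairs in $\mathcal U$ differ in exactly one coordinate.*

Let $\nu$ be a probability distribution on such a set, and let $u^{\oplus i}$ be $u$ with coordinate $i$ flipped. Applying the second statement to each set $\{u:\nu(u)>s\}$ and integrating over $s>0$ gives
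$$\sum_{i\in V}\sum_u\min\big(\nu(u),\nu(u^{\oplus i})\big)\le2d.\tag{1}$$

We also need to add Hellinger distances over adaptive steps. Inequalities of this kind are due to Jayram [2009] and Foster et al. [2024]. We give a short derivation.

Let $P$ and $P'$ be the laws of two sequences of length $n$, generated by finitely supported kernels $P_s$ and $P'_s$. Along a sequence drawn from $P$, let $M_s$ be the square root of the likelihood ratio $P'/P$ of the first $s$ steps, with $M_0=1$. Let $\epsilon_s=\frac12\mathrm{Hel}^2(P_s(\cdot|\text{past}),P'_s(\cdot|\text{past}))$ and $\epsilon=\mathbf E\sum_s\epsilon_s$. Then $\mathbf E[M_s|\text{past}]=M_{s-1}(1-\epsilon_s)$, and $M_s^2$ is a supermartingale.

Let $M_*$ be the first value of $M_s$ that exceeds $2$, or $M_n$ if there is none. We have $1-\mathbf EM_*\le2\epsilon$ and $\mathbf EM_*^2\le1$, so $\mathbf E(M_*-1)^2\le4\epsilon$. Since $x\le2(x-1)^2$ for $x>2$,
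$$\mathbf EM_n\ge\mathbf EM_*-\mathbf E[M_*;M_*>2]\ge1-10\epsilon.$$
As $\mathrm{Hel}^2(P,P')=2(1-\mathbf EM_n)$, we obtain:

**Lemma 3** *For $P$ and $P'$ as above,*
$$\mathrm{Hel}^2(P,P')\le10\,\mathbf E_P\sum_{s=1}^n\mathrm{Hel}^2\big(P_s(\cdot|\mathrm{past}),P'_s(\cdot|\mathrm{past})\big).$$

## 4 Bounds for Randomized Classifiers over a VC Class

Fix a well-ordering of $\mathcal H$. The *error vector* of $h$ on $S$ is the vector $u\in\{0,1\}^V$ with $u(i)=1$ exactly when $h(\mathbf x_i)\ne y_i$. The set $\mathcal U$ of error vectors of $\mathcal H$ has VC dimension at most $d$. As in Steinke and Zakynthinou [2020a], we represent each $u\in\mathcal U$ by the first classifier with that error vector. These representatives form our data-dependent classifier space.

A Gibbs posterior with respect to counting measure on such a space is a familiar object [Catoni, 2007]. At temperature $\ln m$ it is stable on realizable samples, but its error bound is of order $d\ln^2m$. To correct these errors, a penalty has to overcome the entropy of the whole space, which may be $d\ln m$. A penalty that large can make the posterior sensitive to single examples. We therefore shrink the entropy contributed by the easy examples instead of enlarging the penalty on the hard ones.

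### 4.1 A layered posterior

Suppose that $V$ is partitioned into layers $V_1,\dots,V_k$, some possibly empty. Higher layers will hold harder examples. Fix temperatures satisfying
$$\lambda_k\ge1,\qquad\lambda_{j-1}\ge2\lambda_j\quad(2\le j\le k).\tag{2}$$
Put $\gamma_j=\lambda_j/\lambda_{j-1}$ for $2\le j\le k$, and set $\gamma_1=1/2$ and $\gamma_{k+1}=0$.

For a vector $u$, let $u_j$ be its restriction to $V_j\cup\dots\cup V_k$, and let $|u|_j$ be its number of ones in $V_j$. Let $\mathcal U_j=\{u_j:u\in\mathcal U\}$. Start with $N_1$, the indicator function of $\mathcal U$, and define recursively
$$a_j(u)=e^{-|u|_j/\lambda_j}N_j(u)^{\gamma_j},\qquad N_{j+1}(v)=\sum_{u:\,u_{j+1}=v}a_j(u).$$
Here $u$ ranges over vectors indexed by $V_j\cup\dots\cup V_k$. The function $N_j$ is positive exactly on $\mathcal U_j$, and $N\stackrel{\rm def}{=}N_{k+1}$ is a positive number. Partition functions nested through fractional powers also occur in the cascades of Ruelle [1987] and the multilevel posteriors of Asadi and Abbe [2020].

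We draw $U\in\mathcal U$ from the top layer downwards. Given $U_{j+1}=v$, we choose its extension $U_j=u$ with probability $a_j(u)/N_{j+1}(v)$. The law of $U$ is
$$\nu(u)=\exp\Big(-\sum_{j=1}^k|u|_j/\lambda_j\Big)\prod_{l=2}^{k+1}N_l(u_l)^{\gamma_l-1}.\tag{3}$$
Write $\nu_j$ for the law of $U_j$, and $\tilde Q$ for the law of the representative of $U$.

To handle samples that are not realizable, we allow a failure symbol $\perp$. Let $w=\min(1,N)$ and $\theta=\pi w/2$. The *layered posterior* $G_S$ draws from $\tilde Q$ with probability $q=\sin^2\theta$ and returns $\perp$ otherwise. If $S$ is realizable, then $N_j(0)\ge1$ for all $j$ by induction, so $q=1$.

We first bound the errors. Let $e_j=\mathbf E|U|_j$ and $\zeta_j=\mathbf E\ln N_j(U_j)$. The conditional entropy of one step is
$$H(U_j|U_{j+1})=e_j/\lambda_j+\zeta_{j+1}-\gamma_j\zeta_j.$$
Divide by $\lambda_j$ and sum over $j$. The $\zeta$ terms telescope and $\zeta_1=0$, so
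$$\sum_j\frac{e_j}{\lambda_j^2}=\sum_j\frac{H(U_j|U_{j+1})}{\lambda_j}-\frac{\ln N}{\lambda_k}.\tag{4}$$
Each entropy is bounded by Theorem 2, applied to the restrictions of $\mathcal U$ to $V_j$. Define
$$\Psi\stackrel{\rm def}{=}\frac1{\lambda_k}+\sum_{j=1}^k\frac{d\,(1+\ln(1+|V_j|/d))}{\lambda_j}.$$
We have $-\ln N\le\ln(1/w)$, $q\le\min(1,2w)$ and $2w\ln(1/w)\le1$. Equation 4 therefore gives
$$\max(q,w)\sum_j\frac{e_j}{\lambda_j^2}\le\Psi.\tag{5}$$

### 4.2 A leave-one-out bound for the layered posterior

Fix $i\in V_j$. We delete example $i$ and keep all the others in their layers. Write $\bar u=u^{\oplus i}$, and put
$$\beta=1/\lambda_j,\qquad p=\Pr[U(i)=1],\qquad\eta=\sum_u\min\big(\nu_j(u),\nu_j(\bar u)\big).$$
These quantities depend on $i$. By their definitions, and by Equation 1 applied once to each layer,
$$\sum_{i\in V}\beta^2p=\sum_j\frac{e_j}{\lambda_j^2},\qquad\sum_{i\in V}\eta\le2kd.\tag{6}$$

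We perform the deletion in two steps. First we keep coordinate $i$ but omit it from the count $|u|_j$, and mark the resulting objects with $\circ$. Then we remove the coordinate, and mark the resulting objects with a prime.

**Removing the penalty.** For $l\le j$ we have $N^\circ_l=N_l$. For $l>j$ write $N_l^\circ=(1+\delta_l)N_l$ on $\mathcal U_l$, where $\delta_l\ge0$. With expectations under $\nu$, the recursion gives
$$\delta_{j+1}=(e^\beta-1)\,\mathbf E[U(i)|U_{j+1}],\qquad\delta_{l+1}=\mathbf E\big[(1+\delta_l)^{\gamma_l}-1\,\big|\,U_{l+1}\big]\le\tfrac12\mathbf E[\delta_l|U_{l+1}].$$
Since $\beta\le1$, it follows that $\|\delta_l\|_{L^2(\nu)}\le2^{j+1-l}\cdot2\beta\sqrt p$. Hence $B=\sum_{l>j}\delta_l$ satisfies $\mathbf EB^2\le16\beta^2p$.

By Equation 3,
$$e^{-B}\le\nu^\circ(u)/\nu(u)\le e^{\beta u(i)}.$$
This implies $(\sqrt{\nu^\circ/\nu}-1)^2\le B^2/4+\beta^2u(i)$, and so
$$\mathrm{Hel}^2(\tilde Q,\tilde Q^\circ)\le5\beta^2p.\tag{7}$$
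It also implies $\nu^\circ\le e\,\nu$, and therefore $\eta^\circ\le e\,\eta$.

**Removing the coordinate.** Let $u'$ be $u$ without coordinate $i$. For $l\le j$,
$$\max\big(N_l(u),N_l(\bar u)\big)\le N'_l(u')\le N_l(u)+N_l(\bar u).\tag{8}$$
This is immediate for $l=1$. It passes from $l<j$ to $l+1$ because $x\mapsto x^{\gamma_l}$ is increasing and subadditive. For the same reason, $a'_j(u')$ lies between the maximum and the sum of $a_j^\circ(u)$ and $a_j^\circ(\bar u)$.

Merging a pair $\{u,\bar u\}$ at layer $j$ thus gains no weight and loses at most the smaller of its two weights. Consequently $r_l\stackrel{\rm def}{=}N'_l/N^\circ_l\le1$ for all $l>j$, and $\mathbf E^\circ[1-r_{j+1}]\le\eta^\circ/2$. Moreover, $r_{l+1}=\mathbf E^\circ[r_l^{\gamma_l}|U_{l+1}]\ge\mathbf E^\circ[r_l|U_{l+1}]$. We conclude that
$$0\le1-N'/N^\circ\le\eta^\circ/2.\tag{9}$$

We now compare the classifiers. For $u\in\mathcal U$ and $l\le j$, let $t_l=N_l(\bar u_l)/N_l(u_l)$. Equations 3 and 8, together with $r_l\le1$, give
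$$\frac{\nu'(u')}{\nu^\circ(u)}\ge\prod_{l=2}^j\frac1{1+t_l}\ge1-\sum_{l=2}^jt_l.$$
The number $t_1$ is the indicator of $\bar u\in\mathcal U$. When it is zero, the same classifiers realize $u$ and $u'$, so these vectors have the same representative. Hence
$$\mathrm{TV}(\tilde Q^\circ,\tilde Q')\le\mathbf E^\circ\min(1,t_1+\dots+t_j).\tag{10}$$

The key point is that this entire sum is controlled by layer $j$ alone. We claim that, for $l\le j$,
$$\mathbf E^\circ\big[\min(1,t_1+\dots+t_l)\,\big|\,U_l\big]\le\min\big(1,2t_l^{\gamma_l}\big).\tag{11}$$
This holds for $l=1$, since $t_1\in\{0,1\}$. For $l<j$, flipping coordinate $i$ does not change $|u|_l$, so
$$\mathbf E^\circ\big[t_l^{\gamma_l}\,\big|\,U_{l+1}=v\big]=\sum_{u\in\mathcal U_l:\,u_{l+1}=v}\frac{a_l(\bar u)}{N_{l+1}(v)}\le t_{l+1}.$$
By the induction hypothesis, the left side of Equation 11 at $l+1$ is then at most $\min(1,3t_{l+1})$. The induction is completed by the inequality $\min(1,3t)\le\min(1,2t^\gamma)$, which holds for $t\ge0$ and $0<\gamma\le1/2$.

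At layer $j$, the vectors $u_j$ and $\bar u_j$ agree on the higher layers, and coordinate $i$ is no longer penalized. Thus $t_j^{\gamma_j}=\nu_j^\circ(\bar u_j)/\nu_j^\circ(u_j)$. Equations 10 and 11 now give $\mathrm{TV}(\tilde Q^\circ,\tilde Q')\le2\eta^\circ$, and hence $\mathrm{Hel}^2(\tilde Q^\circ,\tilde Q')\le4e\eta\le11\eta$. Combining this with Equation 7,
$$\mathrm{Hel}^2(\tilde Q,\tilde Q')\le10\beta^2p+22\eta.\tag{12}$$

**Accounting for failure.** We have $|w-w'|\le w|N'/N-1|$. The ratio $N'/N$ lies between $N'/N^\circ$ and $1+\delta_{k+1}$. Equation 9 and the bound on $\delta_{k+1}$ give $(N'/N-1)^2\le4\beta^2p+2\eta$. Therefore
$$(\theta-\theta')^2\le w\,(10\beta^2p+5\eta).$$
The square root of $G_S$ is the vector $(\sin\theta\sqrt{\tilde Q},\cos\theta)$. By the triangle inequality,
$$\mathrm{Hel}^2(G_S,G_{S^{\setminus i}})\le2q\,\mathrm{Hel}^2(\tilde Q,\tilde Q')+2(\theta-\theta')^2\le20(q+w)\beta^2p+54\eta.$$
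Summing over $i$ and using Equations 5 and 6 proves the following.

**Lemma 4** *Take any sample, any partition into $k$ layers, and any temperatures satisfying Equation 2. Let $\bar e_j=qe_j$ be the expected number of errors on $V_j$ of a draw from $G_S$, counting none for $\perp$. Then*
$$\sum_{j=1}^k\frac{\bar e_j}{\lambda_j^2}\le\Psi\qquad\text{and}\qquad\sum_{i\in V}\mathrm{Hel}^2(G_S,G_{S^{\setminus i}})\le40\Psi+108kd.$$
*If the sample is realizable, $G_S$ never returns $\perp$.*

### 4.3 A consistent majority vote

It remains to choose the layers. We let the errors of earlier draws define them, in the spirit of the nested error regions of Simon [2015]. Set
$$\lambda_j=32\sqrt k\;2^{k-j}L_j.$$
These temperatures satisfy Equation 2. They depend on $m$, $d$ and $k$, but not on the sample or its actual size.

The learner $A_k$ runs $2k-1$ rounds:

1. In each round, an example misclassified by exactly $c$ of the earlier classifiers is placed in layer $\min(k,c+1)$.
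2. One classifier is drawn from the resulting layered posterior. If the draw is $\perp$, the learner stops and returns a fixed default classifier.
3. After the last round, the learner returns the majority vote.

The learner $A_k^+$ does the same, and then flips the vote at the inputs of the training examples that it misclassifies. On a realizable sample no draw fails and no input has two labels, so $A_k^+$ is consistent.

**The layers stay small.** Let $\Psi_s$ be the value of $\Psi$ in round $s$. If that round is not reached, we take its layers to be empty. We show by induction on $s$ that
$$\mathbf E\Psi_s\le d.\tag{13}$$

By Lemma 4 and the induction hypothesis, each earlier round makes at most $d\lambda_j^2$ errors in expectation on its layer $j$. An example in layer $j\ge2$ was misclassified in some earlier round while it was in layer $j-1$. So in round $s$ we have $\mathbf E|V_j|\le(2k-2)d\lambda_{j-1}^2$. Jensen's inequality gives
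$$\begin{aligned}\mathbf E\big[1+\ln(1+|V_j|/d)\big]&\le1+\ln(2k\lambda_{j-1}^2)\\&=1+\ln8192+2\ln k+(k-j)\ln4+2\ln L_{j-1}\\&\le\sqrt k\,L_j\,\big(13+2(k-j)\big).\end{aligned}$$
The final bound also holds for $j=1$, since $1+\ln(1+m/d)\le3L_1$. Consequently
$$\mathbf E\Psi_s\le\frac1{32}+\frac d{32}\sum_{n\ge0}(13+2n)2^{-n}=\frac{1+30d}{32}\le d,$$
which proves Equation 13.

**The vote makes few errors.** The vote errs on an example only if at least $k$ of the classifiers do. The $k$th of these errors occurs while the example is in layer $k$. The expected number of errors of the vote, counting none if a draw fails, is therefore at most
$$(2k-1)\,d\lambda_k^2\le2048\,k^2L_k^2d.\tag{14}$$

**The vote is stable.** Given the earlier draws, the layer of an example depends only on that example. The runs on $S$ and $S^{\setminus i}$ with the same history thus use exactly the two posteriors compared in Lemma 4. After a failure, we let both runs repeat $\perp$. Lemma 3, summed over $i$, and Equation 13 give
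$$\tau(A_k)\le10(2k-1)(40d+108kd)\le2960\,k^2d.$$

For $A_k^+$, we append the set of flipped inputs as one more step. Given the history, deleting example $i$ changes this set only if the vote misclassifies that example. The step then has squared Hellinger distance at most $2$. In Lemma 3 it adds at most $20$ times the bound of Equation 14. We arrive at our main result.

**Theorem 5** *Let $\mathcal H$ be a nonempty binary class of VC dimension at most $d$, and let $d,m,k\ge1$.*

*(a) The learner $A_k$ has $\tau(A_k)\le3000\,k^2d$. On every realizable sample of at most $m$ examples, it returns a majority vote of $2k-1$ members of $\mathcal H$ with at most $2048\,k^2L_k^2d$ training errors in expectation.*

*(b) The learner $A_k^+$ is consistent and has $\tau(A_k^+)\le44000\,k^2L_k^2d$. In particular, $k=\log^*(m/d)$ gives a consistent learner $A^*$ with*
$$\tau(A^*)\le44000\;d\,\big(\log^*(m/d)\big)^2.$$

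We have not optimized the constants. Note that the instability bounds hold on every sample, with no averaging over the data.

## 5 Obtaining the Information and Compression Bounds

### 5.1 A bound on the conditional mutual information

Suppose that the examples of $S$ are independent, and let $f_h(S)=\sqrt{Q_S(h)}$. Write $\mathrm{Var}_i$ for the variance over the $i$th example, and $\mathcal E(f)=\sum_i\mathbf E\,\mathrm{Var}_if$. Since $\sqrt{Q_{S^{\setminus i}}(h)}$ does not depend on the $i$th example,
$$\sum_h\mathcal E(f_h)\le\mathbf E\sum_i\sum_h\Big(\sqrt{Q_S(h)}-\sqrt{Q_{S^{\setminus i}}(h)}\Big)^2\le\tau(A).\tag{15}$$

Write $\mathrm{Ent}(g)=\mathbf E\,g\ln g-\mathbf Eg\ln\mathbf Eg$. The logarithmic Sobolev inequality of Gross [1975] states that $\mathrm{Ent}(f^2)\le2\mathcal E(f)$ on the uniform cube $\{0,1\}^m$. For a fixed supersample, $I(A(\tilde{\mathbf z}_\xi);\xi)=\sum_h\mathrm{Ent}(f_h^2)$. Hence $\mathrm{CMI}(A)\le2\tau(A)$, and Theorem 5 yields:

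**Theorem 6** *For every nonempty binary class of VC dimension at most $d$ and every $m$, the consistent learner $A^*$ satisfies*
$$\mathrm{CMI}(A^*)\le88000\;d\,\big(\log^*(m/d)\big)^2.$$
*For every $k$, the learner $A_k$ has $\mathrm{CMI}(A_k)\le6000\,k^2d$. Its expected training error is at most $2048\,k^2L_k^2d/m$ on realizable samples of size $m$.*

Theorem 6 replaces the factor $\ln m$ of Steinke and Zakynthinou [2020a] by $(\log^*(m/d))^2$, under their own distribution-free definition. Unlike the $O(d)$ bound of Hanneke and Wang [2026], it covers the values of the classifier on all of $\mathcal X$. It therefore applies to anything subsequently computed from the classifier.

### 5.2 A compression set and a point-wise risk bound

Let $S\sim\mathcal D^m$, where $\mathcal D$ has countable support. Gross's inequality can now fail, since a single example may carry arbitrarily much information. We show that it is restored once a few examples are set aside. The idea that restrictions of few coordinates are the obstruction comes from global hypercontractivity [Keevash et al., 2024, Keller et al., 2023].

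Let $\mathrm{Ent}_{\bar{\mathbf i}}$ denote entropy over the coordinates outside $\mathbf i\subseteq\{1,\dots,m\}$. We claim that every bounded $f\ge0$ admits a decomposition $f^2=\sum_{\mathbf i}f_{\mathbf i}^2$ with
$$\sum_{\mathbf i}|\mathbf i|\,\mathbf Ef_{\mathbf i}^2\le\mathcal E(f),\qquad\sum_{\mathbf i}\mathbf E\,\mathrm{Ent}_{\bar{\mathbf i}}(f_{\mathbf i}^2)\le2\mathcal E(f).\tag{16}$$

We argue by induction on $m$, the case $m=0$ being trivial. With $\mathbf E_1$ the expectation over the first coordinate, define
$$a=\mathbf E_1f,\qquad g=(f-a)_+,\qquad\rho=f^2-g^2\ge0,\qquad b=\sqrt{\mathbf E_1\rho}=\sqrt{a^2+\mathbf E_1(f-a)_-^2}.$$
This splitting has three properties.

First, $\mathbf E_1g^2\le\mathrm{Var}_1f$.

Second, $\mathrm{Ent}_1(\rho)\le2\,\mathrm{Var}_1f$. To see this, we may assume $a=1$ by homogeneity, as the case $a=0$ is trivial. Then $\mathrm{Ent}_1(\rho)\le\mathbf E_1\phi(\rho)$, where $\phi(x)=x\ln x-x+1$. If $f\ge1$, then $\rho=2f-1$ and $\phi(\rho)\le(\rho-1)^2/2=2(f-1)^2$. If $f\le1$, then $\rho=f^2$. The same bound holds in this case because $\phi(x^2)-2(x-1)^2$ vanishes at $1$ and has derivative $4\phi(x)\ge0$.

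Third, $\mathbf E\,\mathrm{Var}_ib+\mathbf E\,\mathrm{Var}_ig\le\mathbf E\,\mathrm{Var}_if$ for $i>1$. Mark with a tilde the values obtained by redrawing coordinate $i$. By the reverse triangle inequality,
$$(b-\tilde b)^2\le(a-\tilde a)^2+\mathbf E_1\big((f-a)_--(\tilde f-\tilde a)_-\big)^2.$$
For real $x$ and $y$ we have $(x_+-y_+)^2+(x_--y_-)^2\le(x-y)^2$. It follows that $(b-\tilde b)^2+\mathbf E_1(g-\tilde g)^2\le\mathbf E_1(f-\tilde f)^2$, and averaging gives the property.

Now apply the induction hypothesis to $b$, and to $g$ with each fixed value of its first coordinate. For $\mathbf j\subseteq\{2,\dots,m\}$, set
$$f^2_{\mathbf j\cup\{1\}}=g_{\mathbf j}^2,\qquad f_{\mathbf j}^2=\rho\,b_{\mathbf j}^2/b^2,$$
where the latter is zero if $b=0$. These functions sum to $g^2+\rho=f^2$. The first and third properties give the size bound in Equation 16. For the entropy bound, the chain rule splits the entropy of $f_{\mathbf j}^2$ into that of $b_{\mathbf j}^2$ and the mean of $(b_{\mathbf j}^2/b^2)\mathrm{Ent}_1(\rho)$. The latter terms sum to $\mathbf E\,\mathrm{Ent}_1(\rho)$. The second and third properties then complete the induction.

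Apply this decomposition to each of the countably many functions $f_h$. Given $S$, draw the pair $(\mathbf i,h)$ with probability $Q(\mathbf i,h|S)=f_{h,\mathbf i}(S)^2$. The classifier still has law $Q_S$. Conditionally on $(h,\mathbf i,\mathbf z_{\mathbf i})$, the remaining examples have density
$$\Lambda=f_{h,\mathbf i}^2\big/\mathbf E_{\bar{\mathbf i}}f_{h,\mathbf i}^2$$
with respect to a fresh sample. We call $\mathbf E\ln\Lambda$ the *residual divergence*. Equations 15 and 16 give $\mathbf E|\mathbf i|\le\tau(A)$ and $\mathbf E\ln\Lambda\le2\tau(A)$.

To relate this to a prior, let $P(h|\mathbf i,\mathbf z_{\mathbf i})=\mathbf E_{\bar{\mathbf i}}Q_S(h)$. This is the law of the output when the compression set is completed with fresh examples. It is at least $\mathbf E_{\bar{\mathbf i}}f_{h,\mathbf i}^2$, so $Q(\mathbf i,h|S)/P(h|\mathbf i,\mathbf z_{\mathbf i})\le\Lambda$.

Finally, suppose that $h$ almost surely makes no training error. Condition on $(h,\mathbf i,\mathbf z_{\mathbf i})$. Fresh examples in the remaining positions would all be classified correctly with probability $\alpha=(1-R(h))^{m-|\mathbf i|}$. The density $\Lambda$ is supported on that event, so $\Pr[\Lambda<\delta/\alpha]\le\delta$. Since $\ln(1/\alpha)\ge(m-|\mathbf i|)R(h)$, we have established:

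**Theorem 7** *Let $\mathcal D$ have countable support and let $S\sim\mathcal D^m$. Any learner $A$ can be equipped with a random compression set $\mathbf i$, by a rule depending on $\mathcal D$ and without changing its posterior, so that*
$$\mathbf E|\mathbf i|\le\tau(A),\qquad\mathbf E\ln\frac{Q(\mathbf i,h|S)}{P(h|\mathbf i,\mathbf z_{\mathbf i})}\le\mathbf E\ln\Lambda\le2\tau(A).$$
*For $A^*$, both bounds are $O(d(\log^*(m/d))^2)$. If $A$ is consistent and some member of $\mathcal H$ has zero risk, then for every $\delta\in(0,1]$,*
$$\Pr_{S,\mathbf i,h}\Big[(m-|\mathbf i|)\,R(h)\le\ln\Lambda+\ln\frac1\delta\Big]\ge1-\delta.$$

Like the bounds of Shah [2008], the last inequality concerns the particular classifier that is drawn. It has no separate charge of $\ln\binom m{|\mathbf i|}$ for locating the compression set. On the other hand, $\Lambda$ and the prior depend on $\mathcal D$. Theorem 7 therefore describes what the learner retains, but it does not give a certificate computable from the sample or a distribution-free compression scheme.

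## 6 Conclusion

Every binary VC class admits a randomized learner that fits realizable data exactly, with instability and conditional mutual information $O(d(\log^*m)^2)$. Under a countably supported distribution, the same bound holds for both of its sources of information: the examples it keeps and the divergence it induces on the rest.

The two factors of $\log^*m$ have separate origins. One counts the voters. The other counts the layers of each voter, each of which is charged $O(d)$ through Equation 1. Whether both can be removed, as the conjecture of Steinke and Zakynthinou would require, remains open. We have also made no attempt at computational efficiency.
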